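\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\VA}{\texttt{V-add}}

\title{Prophet inequality for bipartite matching:\\ static vertex prices earn three eighths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online selection of a matching in a bipartite multigraph. The edges have independent values from known distributions, and they arrive in an unknown order that is fixed before the values are drawn. Gravin and Wang showed that one third of the prophet's payoff can be earned by posting a static price on every vertex and taking each feasible edge whose value covers the prices of its endpoints. We prove that there are vertex prices that earn $3/8$, which improves the approximation guarantee from $3$ to $8/3$. For atomless distributions our policy is theirs with different prices. For distributions with atoms, ties are broken at random with probabilities fixed in advance. To our knowledge, this is the first guarantee above $1/3$ for thresholds that depend neither on the arrival order nor on the history. The best published guarantee for adaptive algorithms is $0.382$. Our prices come from a fixed point theorem, and we do not give an efficient algorithm to find them. The main ingredient is a correlation inequality for the greedy matching, whose constant we show cannot be raised from $0.375$ to $0.38$.
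\end{abstract}

\section{Introduction}

A prophet inequality measures how much is lost by making decisions before all random rewards have been seen. In the classical result of Krengel and Sucheston~\cite{KS77}, a gambler inspects independent non-negative rewards $X_1,\dots,X_n$ in turn and may keep only one. There is always a stopping rule $\tau$ with
\begin{equation}\label{eq:classic}
\E[X_\tau]\ \ge\ \tfrac12\,\E\big[\max_i X_i\big].
\end{equation}
Samuel-Cahn~\cite{SC84} proved that one fixed threshold is enough for~\eqref{eq:classic}. Her threshold is a median of the maximum, so the gambler stops with probability about one half. A threshold can be read as a posted price, and this has made prophet inequalities a standard tool in mechanism design~\cite{HKS07,CHMS10,FGL15}.

\paragraph{Matching.} We work in the edge arrival model of Gravin and Wang~\cite{GW19}, a special case of the matroid intersection model of Kleinberg and Weinberg~\cite{KW12}. The edges of a known bipartite multigraph reveal their independent values one at a time. Each edge must be taken or lost on arrival, and the edges taken must form a matching. The prophet collects a maximum weight matching of the realized graph.

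\paragraph{Non-adaptivity and simplicity.} The main theorem of~\cite{GW19} says that a \emph{vertex-additive} policy earns $1/3$ of the prophet's payoff. Such a policy posts one price per vertex and never changes it. It takes an edge whenever both endpoints are free and the value is at least the sum of their prices. The fraction $1/3$ has since been raised to $0.337$~\cite{EFGT20}, to $0.349$~\cite{MMG23}, and to $(3-\sqrt5)/2\approx0.382$~\cite{ANN26}. All three improvements use contention resolution schemes, which discard edges with probabilities that depend on the arrival order or on an evolving internal state. For static prices the guarantee has stayed at $1/3$. Moreover, $1/3$ is optimal for item prices when each buyer may choose among several bundles of size at most two~\cite{CCFPW24}. It is thus natural to ask whether static prices must lose a factor of $3$ on bipartite matching too.

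\paragraph{Our results.} We show that they need not. For every bipartite multigraph with independent edge values of finite mean, there is a vertex-additive policy that earns at least $3/8$ of the prophet's payoff in every fixed arrival order (Theorem~\ref{th:main}). This covers more than $85\%$ of the distance from $1/3$ to the best published adaptive guarantee. It does not exceed that guarantee: the improvement is for non-adaptive policies. Our theorem also has two limitations that the result of~\cite{GW19} does not have. If a distribution has an atom exactly at its threshold, we break the tie with a biased coin. And we prove only that the prices exist, without a polynomial time algorithm to compute them.

The proof has two stages. In the first, we replace the price equations of~\cite{GW19} by an analogue of the median rule. We choose the prices together with a distribution over orders that are worst for our lower bound on the payoff. Under this distribution each vertex is matched with probability at most $3/8$, and exactly $3/8$ if its price is positive. The policy then collects $3/8$ of the sum of all prices. What remains is to show that the two endpoints of any edge are both free with probability at least $3/8$.

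The second stage proves this as a general statement about the greedy matching (Theorem~\ref{th:corr}). The union bound gives only $1/4$, while independence of the two endpoints would give $25/64$. So we must show that the covariance is not much below zero. It can be negative, and in Section~\ref{sec:lower} we use this to show that the statement fails when $3/8$ is replaced by $0.38$.

\subsection{Related Work}

The split of welfare into revenue and surplus is common to the work on posted prices~\cite{KW12,FGL15,DFKL17}. Correa et al.~\cite{CCFPW24} extended the guarantee of~\cite{GW19} to a tight $1/(d+1)$ for item prices and buyers who want at most $d$ items. The same fraction was recently obtained for the intersection of $d$ matroids by Kalantarzadeh and Pashkovich~\cite{KP26} and by MacRury, Nuti and Vondr\'ak~\cite{MNV26}. For bipartite matching all of these results give $1/3$.

\paragraph{Online matching.} When the vertices of one side arrive together with all their edges, static prices achieve the optimal fraction $1/2$~\cite{FGL15}. Edge arrivals are harder. No online algorithm can guarantee more than $4/9$ in bipartite graphs~\cite{GW19}, a bound later lowered to $3/7$~\cite{CCFPW24}. Ezra et al.~\cite{EFGT20} and MacRury, Ma and Grammel~\cite{MMG23} passed $1/3$ by bounding the probability that both endpoints of an edge are matched. Aminian, Niazadeh and Nuti~\cite{ANN26} maintain a simulated matching with a Gibbs distribution, under which the two endpoints are positively correlated. A static policy runs the plain greedy algorithm, which does not have this property.

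The closest result to ours is that of~\cite{GW19}, whose model and class of policies we keep. We also borrow three ideas. D\"utting et al.~\cite{DKLRS24} used Kakutani's theorem to find item prices at which every item sells with probability $1/2$. Lemma~\ref{lem:fixed} adapts this idea, with the arrival order added to the fixed point. Lemma~\ref{lem:vertex} is the edge arrival form of the monotonicity under vertex deletion that is familiar from the analysis of Ranking~\cite{KVV90}. Finally, controlling the greedy process through events on which a vertex has no other active edge is in the spirit of~\cite{EFGT20,PRSW22,MMG23}.

\section{Preliminaries}

Let $G$ be a finite bipartite multigraph with sides $L$ and $R$, vertex set $V=L\cup R$, and edge set $E$. The letters $u,a$ denote vertices of $L$, the letters $v,b$ denote vertices of $R$, and $z$ denotes a vertex of either side. We write $x^+=\max\{x,0\}$.

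\paragraph{Bayesian online selection problem.} Each edge $e$ has a value $w_e\ge0$ of finite mean, and the values are independent. The algorithm knows $G$ and the distributions. The edges arrive in an order $\sigma$ that it does not know. On the arrival of $e$ it sees $w_e$ and irrevocably accepts or rejects $e$, subject to the accepted edges forming a matching. A vertex is \emph{matched} once an accepted edge covers it, and is \emph{free} until then. When no time is mentioned, these words refer to the end of the run.

\paragraph{Approximation guarantees.} As in~\cite{GW19}, we face a fixed-order adversary. It chooses $\sigma$ knowing the instance and the policy, but not the realized values or coin flips. Let $\opt$ be the expected value of a maximum weight matching. A policy \emph{earns a fraction $c$} if its expected payoff is at least $c\cdot\opt$ for every $\sigma$. This is an approximation guarantee of $1/c$.

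\section{Online Algorithm}

A vertex-additive policy $\VA(p,\theta)$ is given by prices $p\in\mathbb{R}_{+}^V$ and tie-breaking probabilities $\theta\in[0,1]^E$. An edge $e$ between $u$ and $v$ is \emph{active} if $w_e>p_u+p_v$. If $w_e=p_u+p_v$, it is active with probability $\theta_e$, by an independent coin flip. The policy accepts $e$ if and only if
\begin{enumerate}
\item $e$ is active, and
\item $u$ and $v$ are both free when $e$ arrives.
\end{enumerate}
If the distributions have no atoms, then $\theta$ plays no role and this is the policy of~\cite{GW19}.

The policy is the \emph{greedy} algorithm run on the active edges. These edges are independent, and by the choice of $\theta_e$ the probability $y_e$ that $e$ is active can be made any number with
\begin{equation}\label{eq:interval}
\Prob[w_e>p_u+p_v]\ \le\ y_e\ \le\ \Prob[w_e\ge p_u+p_v].
\end{equation}

\subsection{Analysis of vertex-additive policies}

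For a vector $y\in[0,1]^E$ and an order $\sigma$, let $\mu_z(y,\sigma)$ be the probability that greedy matches $z$. Let $r_e(y,\sigma)$ be the probability that it leaves both endpoints of $e$ free. For an edge $e$ between $u$ and $v$, put $s_e(p)=\E[(w_e-p_u-p_v)^+]$. We use the usual division of the payoff into two parts.

\paragraph{Revenue.} Every matched vertex contributes its price, so the expected revenue is $\sum_z p_z\,\mu_z(y,\sigma)$.

\paragraph{Surplus.} An edge $e$ between $u$ and $v$ contributes a further $(w_e-p_u-p_v)^+$ if both endpoints are free on its arrival. This event is independent of $w_e$ and has probability at least $r_e(y,\sigma)$. So the expected surplus is at least $\sum_e s_e(p)\,r_e(y,\sigma)$.

\begin{lemma}\label{lem:split}
The expected payoff of $\VA(p,\theta)$ in the order $\sigma$ is at least
\[
\Lambda(p,y,\sigma):=\sum_{z\in V}p_z\,\mu_z(y,\sigma)+\sum_{e\in E}s_e(p)\,r_e(y,\sigma).
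\]
Moreover, $\opt\le\sum_z p_z+\sum_e s_e(p)$.
\end{lemma}
\begin{proof}
The first claim is the sum of the two bounds above. For the second, add the inequalities $w_e\le p_u+p_v+(w_e-p_u-p_v)^+$ over the prophet's matching and take expectations.
\end{proof}

\subsection{Choice of the prices}

For a distribution $D$ over orders, we write $\mu_z(y,D)$, $r_e(y,D)$ and $\Lambda(p,y,D)$ for the averages over $\sigma\sim D$.

\begin{lemma}\label{lem:fixed}
For every $c\in(0,1)$ there are prices $p\ge0$, a vector $y$ satisfying~\eqref{eq:interval}, and a distribution $D$ over orders such that
\begin{enumerate}
\item[(i)] $\mu_z(y,D)\le c$ for every vertex $z$, with equality if $p_z>0$;
\item[(ii)] $\Lambda(p,y,\sigma)\ge\Lambda(p,y,D)$ for every order $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $P>0$ with $\sum_e\Prob[w_e\ge P]<c$. Let $\mathcal D$ be the simplex of distributions over orders. To each point $(p,y,D)$ of the compact convex set $[0,P]^V\times[0,1]^E\times\mathcal D$, assign all points $(p',y',D')$ of this set such that
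\begin{itemize}
\item $p'$ maximizes $\sum_z p'_z\,(\mu_z(y,D)-c)$ over $[0,P]^V$;
\item $y'$ satisfies~\eqref{eq:interval} for the prices $p$;
\item $D'$ minimizes $\Lambda(p,y,D')$ over $\mathcal D$.
\end{itemize}
The assigned set is non-empty and convex. The functions $\mu_z$ and $r_e$ are polynomial in $y$ and linear in $D$, and $s_e$ is continuous. The left side of~\eqref{eq:interval} is lower semicontinuous in $p$, and the right side is upper semicontinuous. Hence the correspondence has a closed graph, and Kakutani's theorem~\cite{Kak41} gives a fixed point $(p,y,D)$.

Condition~\eqref{eq:interval} and part (ii) hold by construction. If $\mu_z(y,D)>c$, then $p_z=P$. But then $\mu_z(y,D)\le\sum_{e\ni z}y_e\le\sum_e\Prob[w_e\ge P]<c$, a contradiction. If $\mu_z(y,D)<c$, then $p_z=0$. This proves (i).
\end{proof}

The distribution $D$ appears only in the analysis. We will apply to it the following inequality, which involves neither values nor prices.

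\begin{theorem}\label{th:corr}
Let the edges of a bipartite multigraph be active independently, and run greedy in a random order that is independent of the set of active edges. Suppose that every vertex is matched with probability at most $3/8$. Then any two vertices $u\in L$ and $v\in R$ are both free with probability at least $3/8$.
\end{theorem}

We postpone the proof to Section~\ref{sec:corr} and first derive our main result.

\begin{theorem}\label{th:main}
For every bipartite multigraph with independent non-negative edge values of finite mean, there are prices $p$ and tie-breaking probabilities $\theta$ such that $\VA(p,\theta)$ has expected payoff at least $\frac38\,\opt$ in every fixed arrival order.
\end{theorem}
\begin{proof}
Take $(p,y,D)$ from Lemma~\ref{lem:fixed} with $c=3/8$, and choose $\theta$ so that each edge $e$ is active with probability $y_e$. By part (i) and Theorem~\ref{th:corr}, we have $r_e(y,D)\ge3/8$ for every edge. Part (i) also gives $p_z\,\mu_z(y,D)=\frac38p_z$ for every vertex. By Lemma~\ref{lem:split} and part (ii), the expected payoff in any order $\sigma$ is at least
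\[
\Lambda(p,y,\sigma)\ \ge\ \Lambda(p,y,D)\ \ge\ \frac38\Big(\sum_z p_z+\sum_e s_e(p)\Big)\ \ge\ \frac38\,\opt. \qedhere
\]
\end{proof}

The coins can be made the same for all edges at an arbitrarily small cost. Add independent uniform noise from $[0,\varepsilon]$ to each value, and apply Theorem~\ref{th:main} to the resulting atomless distributions. The true expected payoff is then at least $\frac38\opt-\varepsilon|L|$.

\subsection{Proof of the correlation inequality}\label{sec:corr}

The proof of Theorem~\ref{th:corr} has two main steps. We first show that, under its hypothesis, every vertex has no active edge at all with probability at least $0.456$. We then show that this property alone keeps two vertices on opposite sides from being too negatively correlated.

\paragraph{Parallel edges.} Among the edges between $a$ and $b$, only the first active one can be accepted. Let $y_{ab}$ be the probability that at least one of them is active. Given the order, we can sample two things independently: whether one of these edges is active, and which is the first active one on the condition that there is one. Place the pair $ab$ at the position of that edge, and place pairs with $y_{ab}=0$ last. Since $y_{ab}$ does not depend on the order, the resulting order on $L\times R$ is independent of the set of active pairs.

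We may therefore assume that greedy runs on a random simple graph $\Gamma\subseteq L\times R$, which contains each pair $ab$ independently with probability $y_{ab}$. The pairs arrive in a random order $\prec$ that is independent of $\Gamma$. We write $\Gamma-z$ for $\Gamma$ without the edges at $z$, and $\Gamma\setminus ab$ for $\Gamma$ without the edge $ab$. Runs on these graphs use the same order $\prec$. Let
\[
q_z=\Prob[z\text{ is free in }\Gamma],\qquad
m_z=\Prob[z\text{ is isolated in }\Gamma],\qquad
r_{uv}=\Prob[u,v\text{ are both free in }\Gamma].
\]
All statements below also hold with $L$ and $R$ exchanged.

\paragraph{Deleting vertices and edges.} For a set $S$ of vertices, the runs on $\Gamma$ and on $\Gamma-S$ agree until the former accepts an edge at $S$. This gives the following fact.

\begin{fact}\label{fact:free}
Suppose that no edge of $\Gamma$ joins two vertices of $S$. All vertices of $S$ are free in $\Gamma$ if and only if every edge of $\Gamma$ at $S$ arrives after its other endpoint has been matched in the run on $\Gamma-S$. In that case the two runs select the same matching.
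\end{fact}

\begin{lemma}\label{lem:vertex}
Fix the graph $\Gamma$, the order, and a vertex $u\in L$. At every time, each vertex of $R$ that is free in $\Gamma$ is free in $\Gamma-u$, and each vertex of $L\setminus\{u\}$ that is matched in $\Gamma$ is matched in $\Gamma-u$.
\end{lemma}
\begin{proof}
View the second run as a run on $\Gamma$ in which $u$ is marked as matched from the start. We show by induction that the second run has a subset of the free vertices of the first run in $L$, and a superset of them in $R$. Let an edge $ab$ of $\Gamma$ arrive. The first inclusion can break only if the first run accepts $ab$ and $a$ stays free in the second. But then $b$ was free in the first run, hence also in the second, so the second run accepts $ab$ as well. The second inclusion can break only if the second run accepts $ab$ and $b$ stays free in the first. But then $a$ was free in both runs, so the first run accepts $ab$ as well.
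\end{proof}

\begin{lemma}\label{lem:edge}
Let $r^\circ$ be the probability that $u$ and $v$ are both free in $\Gamma\setminus uv$, and let $\delta=y_{uv}r^\circ$. Then $r_{uv}=r^\circ-\delta$, and
\[
\Prob[uv\text{ is accepted}]\ge\delta,\qquad
\Prob[u\text{ is free in }\Gamma\setminus uv]\ge q_u+\delta,\qquad
\Prob[v\text{ is free in }\Gamma-u]\ge q_v+\delta.
\]
\end{lemma}
\begin{proof}
Both vertices are free in $\Gamma$ exactly when $uv\notin\Gamma$ and both are free in $\Gamma\setminus uv$. So $r_{uv}=(1-y_{uv})r^\circ$.

Let $A$ be the event that $uv\in\Gamma$ and both vertices are free in $\Gamma\setminus uv$. It has probability $\delta$. On $A$, the run on $\Gamma$ accepts $uv$, so neither vertex is free in $\Gamma$. On $A$ we also have that $u$ is free in $\Gamma\setminus uv$ and, by Fact~\ref{fact:free}, that $v$ is free in $\Gamma-u$. It remains to note two implications. If $u$ is free in $\Gamma$, then $uv$ is not accepted, so $u$ is free in $\Gamma\setminus uv$. If $v$ is free in $\Gamma$, then it is free in $\Gamma-u$ by Lemma~\ref{lem:vertex}.
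\end{proof}

\paragraph{One vertex.} Under the hypothesis of Theorem~\ref{th:corr}, the union bound gives $r_{ab}\ge1/4$, and hence $y_{ab}\le3/4$, for all pairs. So from now on we assume that all $y_{ab}<1$, and we define the odds $o_{ab}=y_{ab}/(1-y_{ab})$.

Fix $u\in L$ and write $o_b=o_{ub}$, so that $1/m_u=\prod_b(1+o_b)$. For $b\in R$, let $M_b$ be the indicator that $b$ is matched before the arrival of $ub$ in the run on $\Gamma-u$. The probability that $b$ is isolated in $\Gamma-u$ is $n_b=m_b(1+o_b)$. Define
\begin{equation}\label{eq:XH}
X_u=m_u\Big(\prod_b(1+o_bM_b)-1\Big),\qquad
H_u=m_u\sum_b o_bM_b,\qquad
t_u=\sum_b o_b(1-n_b).
\end{equation}
By Fact~\ref{fact:free}, the probability that $u$ is free, given the order and $\Gamma-u$, is
\begin{equation}\label{eq:cond}
\prod_b(1-y_{ub}+y_{ub}M_b)=m_u+X_u .
\end{equation}
Clearly $X_u\ge H_u\ge0$. The next lemma gives a converse in expectation. It uses the increasing function $K(t)=(e^t-1)/t$, with $K(0)=1$.

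\begin{lemma}\label{lem:one}
We have $\E X_u\le K(t_u)\,\E H_u$. Moreover, if $m_z\ge m\ge1/3$ for all $z$, then $t_u\le(1-m)\ln(1/m_u)$.
\end{lemma}
\begin{proof}
We first claim that for $b\in R$ and $B\subseteq R\setminus\{b\}$,
\begin{equation}\label{eq:sameside}
\E\Big[M_b\prod_{b'\in B}M_{b'}\Big]\ \le\ \E[M_b]\prod_{b'\in B}(1-n_{b'}).
\end{equation}
Let $N$ be the set of vertices of $B$ that are not isolated in $\Gamma-u$. The edge sets at distinct vertices of $R$ are independent, so $\Prob[N=B]=\prod_{b'\in B}(1-n_{b'})$. The left side of~\eqref{eq:sameside} vanishes if this probability is zero, and otherwise it is at most $\Prob[N=B]\cdot\E[M_b\mid N=B]$. For $S\subseteq B$, a sample conditioned on $N=S$ can be obtained from a sample conditioned on $N=B$ by deleting the vertices of $B\setminus S$. These lie on the same side as $b$, so by Lemma~\ref{lem:vertex} the deletions cannot decrease $M_b$. Thus $\E[M_b\mid N=B]\le\E[M_b]$, which proves~\eqref{eq:sameside}.

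Now expand the product in $X_u$, and share each term of degree $k+1$ equally among its $k+1$ vertices. By~\eqref{eq:sameside},
\begin{align*}
\E X_u&\le m_u\sum_b o_b\,\E[M_b]\sum_{B\subseteq R\setminus\{b\}}\frac1{|B|+1}\prod_{b'\in B}o_{b'}(1-n_{b'})\\
&\le \E H_u\cdot\sum_{k\ge0}\frac{t_u^k}{(k+1)\,k!}\ =\ K(t_u)\,\E H_u .
\end{align*}
For the second statement, use $n_b\ge m(1+o_b)$ and $m\ge(1-m)/2$ to get
\[
o_b(1-n_b)\ \le\ (1-m)o_b-m\,o_b^2\ \le\ (1-m)\big(o_b-o_b^2/2\big)\ \le\ (1-m)\ln(1+o_b),
\]
and sum over $b$.
\end{proof}

\begin{lemma}\label{lem:isolated}
If $q_z\ge5/8$ for all $z$, then $m_z\ge0.456$ for all $z$.
\end{lemma}
\begin{proof}
Let $u$ be a vertex with the smallest isolation probability, say $u\in L$. Put $m=m_u$ and $\lambda=\ln(1/m)$, and suppose that $m<0.456$.

Apply Lemma~\ref{lem:edge} to a pair $ub$. Its quantity $\delta$ equals $o_b\,r_{ub}\ge o_b/4$. So $ub$ is accepted with probability at least $o_b/4$, and $b$ is matched in $\Gamma-u$ with probability at most $3/8-o_b/4$. Since $u$ is matched with probability at most $3/8$, we obtain
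\[
\sum_b o_b\le\frac32
\qquad\text{and}\qquad
o_b\,\E M_b\le\frac38\Big(o_b-\frac23o_b^2\Big)\le\frac38\ln(1+o_b).
\]
Hence $\E H_u\le\frac38m\lambda$. By~\eqref{eq:cond} and Lemma~\ref{lem:one},
\begin{equation}\label{eq:mbound}
\frac58\ \le\ q_u\ \le\ m+\frac38\,K(t_u)\,m\lambda .
\end{equation}

We use~\eqref{eq:mbound} twice. First, $\lambda\le\sum_b o_b\le3/2$ gives $m>1/5$, and so $t_u\le(1-m)\sum_b o_b\le6/5$. As $K(6/5)<2$ and $m\lambda\le1/e$, we get $m\ge\frac58-\frac{3}{4e}>\frac13$.

Now Lemma~\ref{lem:one} gives $t_u\le(1-m)\lambda$, and therefore
\[
K(t_u)\,m\lambda\ \le\ \frac{m\,(e^{(1-m)\lambda}-1)}{1-m}\ =\ \frac{m^m-m}{1-m}.
\]
Substituting this into~\eqref{eq:mbound} and clearing denominators yields
\[
8m^2-10m+5\ \le\ 3m^m .
\]
On $[1/3,\,0.456]$ the left side is decreasing, so it is at least $2.103$. The function $m\ln m$ is convex. Its values at the two ends of the interval, $-0.3662\ldots$ and $-0.3580\ldots$, are both below $\ln0.7=-0.3566\ldots$. So the right side is less than $2.1$, a contradiction.
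\end{proof}

\paragraph{Two vertices.} We now consider two vertices on opposite sides that are never adjacent. Set
\[
m_*=0.456,\qquad\gamma=0.195 .
\]

\begin{lemma}\label{lem:two}
Suppose that $m_z\ge m_*$ for all $z$, and let $u\in L$ and $v\in R$ satisfy $y_{uv}=0$. Then
\begin{equation}\label{eq:psi}
r_{uv}=m_vq_u+m_uq_v-m_um_v+\Psi
\end{equation}
for some $\Psi\ge0$. If $m_u+m_v\le1$, then moreover
\begin{equation}\label{eq:psibound}
\Psi\ \ge\ \frac{4\gamma}5\Big(q_u+q_v-m_u-m_v-\frac14\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma'=\Gamma-u-v$. In this proof $b$ ranges over $R\setminus\{v\}$ and $a$ over $L\setminus\{u\}$. Define $o_b,M_b,n_b,X_u,H_u,t_u$ as in~\eqref{eq:XH}, but for the vertex $u$ in the random graph $\Gamma-v$. Likewise, define $o_a,M_a,n_a,X_v,H_v,t_v$ for the vertex $v$ in $\Gamma-u$. Thus $M_a$ and $M_b$ both refer to the run on $\Gamma'$, and $n_a$ and $n_b$ are isolation probabilities in $\Gamma'$, with
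\begin{equation}\label{eq:n}
n_a\ge m_*(1+o_a),\qquad n_b\ge m_*(1+o_b).
\end{equation}

\emph{Step 1: the identity.} Given the order and $\Gamma'$, the edges at $u$ and at $v$ are independent. So Fact~\ref{fact:free} gives $r_{uv}=\E[(m_u+X_u)(m_v+X_v)]$. By~\eqref{eq:cond}, $m_u+\E X_u$ is the probability that $u$ is free in $\Gamma-v$. By Lemma~\ref{lem:vertex}, this equals $q_u+\Delta_u$, where
\[
\Delta_u=\Prob[u\text{ is matched in }\Gamma\text{ and free in }\Gamma-v].
\]
Define $\Delta_v$ symmetrically. Expanding the product proves~\eqref{eq:psi} with
\[
\Psi=m_v\Delta_u+m_u\Delta_v+\E[X_uX_v]\ \ge\ 0 .
\]

\emph{Step 2: reduction to pairs of neighbors.} We have $\ln(1/m_*)<0.7853$, so Lemma~\ref{lem:one} gives $t_u\le0.544\cdot0.7853<0.43$. As $K(0.43)<5/4$, it follows that
\begin{equation}\label{eq:H}
\E H_u\ \ge\ \tfrac45\,\E X_u\ \ge\ \tfrac45\,(q_u-m_u).
\end{equation}
Put $g_u=m_ut_u$. Since $x\ln(1/x)$ decreases for $x\ge1/e$,
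\begin{equation}\label{eq:g}
g_u\ \le\ (1-m_*)\,m_u\ln(1/m_u)\ \le\ 0.544\cdot0.456\cdot0.7853\ <\ \gamma .
\end{equation}
Let $F_b=1-M_b$, and let $I_b$ be the indicator that $b$ is isolated in $\Gamma'$. Then $F_b\ge I_b$ and $\E I_b=n_b$. Hence
\[
g_u-H_u=m_u\sum_b o_b(F_b-n_b)
\]
has non-negative mean. The same statements hold for $v$, with $g_v$, $F_a$ and $I_a$ defined in the same way. Together with~\eqref{eq:g}, they give $\E[(\gamma-H_u)(\gamma-H_v)]\ge\E[(g_u-H_u)(g_v-H_v)]$. Since $X_uX_v\ge H_uH_v$, we conclude that
\begin{equation}\label{eq:T}
\Psi\ \ge\ \gamma\,(\E H_u+\E H_v)-\gamma^2+T,
\end{equation}
where
\[
T=m_v\Delta_u+m_u\Delta_v+m_um_v\sum_{a,b}o_ao_b\,\E[(F_a-n_a)(F_b-n_b)].
\]

\emph{Step 3: a lower bound on $T$.} Fix $a$ and $b$. Let $\Omega_{ab}$ be the event that the edge $ab$ by itself forms a connected component of $\Gamma'$, and let $\omega_{ab}$ be its probability. This event is independent of the order. We have
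\begin{equation}\label{eq:four}
\E[(F_a-n_a)(F_b-n_b)]=\E[(F_a-I_a)(F_b-I_b)]+\Cov(I_a,F_b)+\Cov(F_a,I_b)-\Cov(I_a,I_b),
\end{equation}
and we bound the terms on the right in turn.

The product $(F_a-I_a)(F_b-I_b)$ is non-negative. It equals $1$ if $\Omega_{ab}$ holds and $ab$ comes after both $ub$ and $av$. Thus
\[
\E[(F_a-I_a)(F_b-I_b)]\ \ge\ \omega_{ab}\,\Prob[ub\prec ab\text{ and }av\prec ab].
\]

Conditioning on $I_a=1$ amounts to deleting $a$. So $\Cov(I_a,F_b)$ is $n_a$ times the expected change in $F_b$ when $a$ is deleted from $\Gamma'$. By Lemma~\ref{lem:vertex} this change is never negative, and it equals $1$ if $\Omega_{ab}$ holds and $ab\prec ub$. By this and the symmetric argument,
\[
\Cov(I_a,F_b)\ \ge\ n_a\,\omega_{ab}\,\Prob[ab\prec ub],\qquad
\Cov(F_a,I_b)\ \ge\ n_b\,\omega_{ab}\,\Prob[ab\prec av].
\]

The variables $I_a$ and $I_b$ share only the pair $ab$. So $\E[I_aI_b]=n_an_b/(1-y_{ab})$ and $\omega_{ab}=y_{ab}\,n_an_b/(1-y_{ab})^2$, which gives
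\[
\Cov(I_a,I_b)=(1-y_{ab})\,\omega_{ab}\ \le\ \omega_{ab}.
\]

Next we bound $\Delta_u$. The component of $u$ in $\Gamma$ is the path $u,b,a,v$ with probability $m_uo_b\cdot m_vo_a\cdot\omega_{ab}$, and these events are disjoint for different pairs $(a,b)$. Suppose that one of them holds and $av\prec ab\prec ub$. Then the run on $\Gamma$ accepts $av$ and $ub$, whereas the run on $\Gamma-v$ accepts $ab$ and leaves $u$ free. Therefore
\[
\Delta_u\ \ge\ m_um_v\sum_{a,b}o_ao_b\,\omega_{ab}\,\Prob[av\prec ab\prec ub].
\]
The same bound holds for $\Delta_v$ with the order $ub\prec ab\prec av$.

Substituting these bounds into~\eqref{eq:four} and into the definition of $T$, we get
\[
T\ \ge\ -\,m_um_v\sum_{a,b}\omega_{ab}\,o_ao_b\,\E[1-\kappa_{ab}],
\]
where $\kappa_{ab}$ depends on the position of $ab$ among the three pairs:
\[
\kappa_{ab}=\begin{cases}
1&\text{if $ab$ is last},\\
n_a+n_b&\text{if $ab$ is first},\\
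n_a+m_v&\text{if }av\prec ab\prec ub,\\
n_b+m_u&\text{if }ub\prec ab\prec av.
\end{cases}
\]
Let $x=\min\{o_a,o_b\}$. By~\eqref{eq:n}, in every case $1-\kappa_{ab}\le(1-2m_*-m_*x)^+$. Also,
\[
x\,(1-2m_*-m_*x)^+\ \le\ \frac{(1-2m_*)^2}{4m_*}\ <\ 0.005 .
\]
Hence $o_ao_b(1-\kappa_{ab})\le0.005\max\{o_a,o_b\}\le0.005\,(o_a+o_b)$. For fixed $b$ the events $\Omega_{ab}$ are disjoint and imply $I_b=0$, so $\sum_a\omega_{ab}\le1-n_b$. Similarly $\sum_b\omega_{ab}\le1-n_a$. If $m_u+m_v\le1$, then~\eqref{eq:g} now gives
\[
T\ \ge\ -0.005\,m_um_v(t_u+t_v)\ =\ -0.005\,(m_vg_u+m_ug_v)\ \ge\ -0.005\,\gamma .
\]
Insert this and~\eqref{eq:H} into~\eqref{eq:T}. Since $\gamma+0.005=1/5$, the result is~\eqref{eq:psibound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:corr}]
By Lemma~\ref{lem:isolated}, every isolation probability is at least $m_*$. Fix $u$ and $v$, and let $r^\circ$ and $\delta$ be as in Lemma~\ref{lem:edge}. Since $r_{uv}=r^\circ-\delta$, it suffices to prove that $r^\circ\ge3/8+\delta$.

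For the rest of the proof, let $q_u,q_v,m_u,m_v$ refer to the random graph $\Gamma\setminus uv$. Removing an edge does not decrease any isolation probability, so Lemma~\ref{lem:two} applies to this graph. Lemma~\ref{lem:edge} and its mirror image give $q_u,q_v\ge5/8+\delta$. Put $\bar m=(m_u+m_v)/2$. By~\eqref{eq:psi} and $m_um_v\le\bar m^2$,
\begin{equation}\label{eq:final}
r^\circ\ \ge\ 2\bar m\Big(\frac58+\delta\Big)-\bar m^2+\Psi
\ =\ \frac38+\Big(\bar m-\frac12\Big)\Big(\frac34-\bar m\Big)+2\bar m\,\delta+\Psi .
\end{equation}
There are three cases.

If $\bar m<1/2$, then~\eqref{eq:psibound} gives $\Psi\ge0.312\,(\frac12-\bar m+\delta)$. Since $\bar m\ge0.456$, inequality~\eqref{eq:final} yields
\[
r^\circ\ \ge\ \frac38+\Big(\frac12-\bar m\Big)(\bar m-0.438)+(2\bar m+0.312)\,\delta\ \ge\ \frac38+\delta .
\]

If $1/2\le\bar m\le3/4$, the claim follows directly from~\eqref{eq:final} and $\Psi\ge0$.

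If $\bar m>3/4$, then $m_u$ and $m_v$ both exceed $1/2$. We use $\Psi\ge0$ and $q_z\ge m_z$ in~\eqref{eq:psi}:
\begin{align*}
r^\circ&\ge\frac{q_u+q_v}2-\frac14+\Big(m_v-\frac12\Big)(q_u-m_u)+\Big(m_u-\frac12\Big)(q_v-m_v)+\Big(m_u-\frac12\Big)\Big(m_v-\frac12\Big)\\
&\ge\frac{q_u+q_v}2-\frac14\ \ge\ \frac38+\delta .\qedhere
\end{align*}
\end{proof}

\section{Lower Bound for the Method}\label{sec:lower}

Lemma~\ref{lem:fixed} holds for every $c$, so a better constant in Theorem~\ref{th:corr} would carry over to Theorem~\ref{th:main}. If $u$ and $v$ were always independent, any $c$ with $(1-c)^2\ge c$ would work, and we would reach the adaptive guarantee $(3-\sqrt5)/2$. In this section we show that a random order can rule this out.

Let $k$ be large, and put $\alpha=0.598/k$ and $\beta=0.38-\alpha$. Take vertices $u,a_i,a'_i\in L$ and $v,b_i,b'_i\in R$ for $i=1,\dots,k$, and three groups of edges:
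\begin{align*}
E_1&=\{ub_i: i\le k\}, && \text{each active with probability }\alpha,\\
E_2&=\{a'_ib_i: i\le k\}\cup\{a_ib'_i: i\le k\}, && \text{each active with probability }\beta,\\
E_3&=\{a_iv: i\le k\}, && \text{each active with probability }\alpha.
\end{align*}
The groups arrive in the order $E_1,E_2,E_3$ or in the order $E_3,E_2,E_1$, each with probability $1/2$. Every vertex other than $u$ and $v$ is matched with probability at most $\alpha+\beta=0.38$.

In either order, the one of $u,v$ whose edges come first stays free with probability $(1-\alpha)^k$. The other stays free with probability $(1-\alpha(1-\beta))^k$. Given the order, these two events are independent, because $u$ and $v$ lie in different components. As $k\to\infty$, the two probabilities tend to
\[
e^{-0.598}=0.54991\ldots\qquad\text{and}\qquad e^{-0.598\cdot0.62}=0.6902\ldots
\]
The average of these limits exceeds $0.62$, so for large $k$ each of $u$ and $v$ is matched with probability less than $0.38$. Their product is below $0.3796$. We have proved the following.

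\begin{theorem}\label{th:lower}
There are a bipartite graph with independently active edges and an independent random order such that greedy matches every vertex with probability at most $0.38$, while some $u\in L$ and $v\in R$ are both free with probability less than $0.38$.
\end{theorem}

Theorem~\ref{th:lower} limits our argument, and it is not an impossibility result for vertex-additive policies. It remains open whether other static prices can match the best adaptive algorithms, and whether prices that earn $3/8$ can be computed in polynomial time.

\end{document}
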